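Claude

*Autonomous unpublished manuscript*

Research Article

# A Dimension Threshold for the Painlevé-Kuratowski Convergence of Generic Set-Valued Weak Vector Variational Inequalities on Meshes of a Polytope

**Abstract.** A set-valued weak vector variational inequality with $m\ge2$ criteria and a polyhedral ordering cone is considered on a polytope. Its mapping is the convex hull of $q+1$ smooth mappings satisfying a nondegeneracy condition. The polytope is replaced by quasi-uniform meshes that respect its faces and are refined geometrically. For every such sequence of meshes and almost every constant shift of the data, a sharp threshold is established. All solutions on faces of dimension less than $2m-2+q$ are recovered in the Painlevé-Kuratowski sense, and all solutions in the relative interior of faces of larger dimension than this are lost. For some meshes, convergence also fails in the critical dimension. The threshold is determined as well for each tolerance $h^\tau$, $\tau>1$, in the gap function, where $h$ is the mesh size. Outside the critical dimension, these results decide the gap function hypothesis $(H_g)$ for the discrete problems.

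## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and much of their theory concerns the behavior of solutions under perturbation. For parametric problems, Cheng and Zhu [2] obtained semicontinuity of the solution map by scalarization. Li and Chen [3] derived lower semicontinuity from a hypothesis $(H_g)$ on a gap function, modeled on a condition of Zhao [4].

Sequences of scalar problems were studied by Lignola and Morgan [5]. Fang, Li, and Teo [6] treated the set-valued weak vector variational inequality (SWVVI), with mappings $T_n\to T$ and feasible sets $K_n\to K$ that need not be convex. They obtained lower convergence of the solution sets under $(H_g)$. Hypotheses of this type were later shown to be necessary as well as sufficient, by Zhong and Huang [7] for parametric problems and by Anh et al. [8] for sequences of quasi-equilibrium problems.

Since $(H_g)$ refers to the unknown solution sets of the perturbed problems, these characterizations do not tell us whether a given approximation converges. To our knowledge, this has remained open even for the most basic approximation, in which $K_n$ is a fine grid in $K$. Such problems arise when a feasible set is discretized, and when the decision variables come in small indivisible units.

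In this paper, we answer the question for generic data on polytopes. The ordering cone in $\mathbb R^m$ is polyhedral, $T$ is the convex hull of $q+1$ smooth nondegenerate mappings, and the meshes are regular in the sense of Definition 2.2. A mesh point is accepted if its gap function is at least $-h^\tau$, where $h$ is the mesh size and $1<\tau\le\infty$. The value $\tau=\infty$ gives exact solutions. Put
$$\kappa=\max\Big\{2m-2+q,\ (m-1+q)\frac{\tau}{\tau-1}\Big\},\tag{1.1}$$
so that $\kappa=2m-2+q$ for $\tau=\infty$. We prove that, for almost every constant shift of the data, all solutions on faces of dimension less than $\kappa$ belong to the lower limit of the discrete solution sets. No point in the relative interior of a face of dimension greater than $\kappa$ belongs even to the upper limit. The threshold is the same for all regular meshes, and monotonicity is not assumed. For instance, interior solutions of a generic single-valued problem with three criteria are recovered by exact discrete solutions in $\mathbb R^3$, and are all lost in $\mathbb R^5$.

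A heuristic count explains the number $2m-2+q$. On a face of dimension $j$, about $h^{-j}\theta^{\,j-(m-1+q)}$ mesh points lie within distance $\theta$ of the solution set. Each of them is improved by the points of a wedge of volume about $\theta^{m-1}$, which should contain $h^{-j}\theta^{m-1}$ mesh points. The first number can be large while the second is small exactly when $j<2m-2+q$. The difficulty is that the relevant $\theta$ is far below the mesh size, where thin wedges can miss a deterministic mesh altogether.

Our estimate for empty wedges is an analogue, for general meshes, of bounds for random lattices due to Athreya and Margulis [9] and Strömbergsson [10]. Its proof combines Kaufman's energy method for projections [11] with the norming set technique of Jetter, Stöckler, and Ward [12]. The use of transversality for Pareto sets goes back to Smale [13].

Section 2 contains the setting and two preparatory lemmas. Section 3 shows that solutions above the threshold are lost. Section 4 shows that those below it are recovered, and then treats the critical dimension and an example.

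## 2. Preliminaries

Let $X=\mathbb R^d$ and $Y=\mathbb R^m$ with $m\ge2$, and put $p=m-1$. An element $t\in L(X,Y)$ is a matrix with rows $t_1,\dots,t_m\in X$. Let $C\subset Y$ be a pointed polyhedral convex cone with nonempty interior, and choose coordinates so that $e=(1,\dots,1)\in\operatorname{int}C$. The base $\Delta=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$ of the dual cone is a polytope of dimension $p$. The function
$$\xi_e(y)=\min\{s:y\in se-C\}=\max_{\lambda\in\Delta}\langle\lambda,y\rangle$$
is negative exactly on $-\operatorname{int}C$.

Let $K\subset X$ be a convex polytope with nonempty interior. We count $K$ among its faces. The unions of the faces of dimension less than $\kappa$ and at most $\kappa$ are denoted by $K^{<\kappa}$ and $K^{\le\kappa}$.

Fix $q\ge0$ and mappings $S^0,\dots,S^q:X\to L(X,Y)$. Let $\Sigma\subset\mathbb R^{q+1}$ be the standard simplex. For a *shift* $a=(a^0,\dots,a^q)\in\mathcal A=L(X,Y)^{q+1}$, set
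$$T^a(x,\sigma)=\sum_{l=0}^q\sigma_l\big(S^l(x)+a^l\big),\qquad T^a(x)=\{T^a(x,\sigma):\sigma\in\Sigma\}.$$
Problem (SWVVI) asks for $x\in K$ and $t\in T^a(x)$ with
$$t(y-x)\notin-\operatorname{int}C\qquad\forall y\in K.\tag{2.1}$$
We call $(x,t)$ a *solution pair* and denote the set of solutions $x$ by $I(a)$.

Given mappings $S_n^l:K\to L(X,Y)$ and finite sets $K_n\subset K$, define $T_n^a$ in the same way. Problem $(\mathrm{SWVVI})_n$ is (2.1) with $T_n^a$ and $K_n$ in place of $T^a$ and $K$. Its gap function [6] is
$$g_n(x)=\max_{t\in T_n^a(x)}\psi_n(x,t),\qquad \psi_n(x,t)=\min_{y\in K_n}\xi_e\big(t(y-x)\big).$$
We have $g_n\le0$ on $K_n$, and the solution set is $I_n(a)=\{x\in K_n:g_n(x)=0\}$. It may be empty.

*Definition 2.1.* For sets $D_n\subset X$, the lower limit $\liminf_nD_n$ consists of the points $x$ with $\operatorname{dist}(x,D_n)\to0$. The upper limit $\limsup_nD_n$ consists of the points for which this holds along a subsequence. Here $\operatorname{dist}(x,\emptyset)=\infty$. If both limits equal $D$, we write $D_n\xrightarrow{\rm P.K.}D$.

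*Definition 2.2.* Finite sets $K_n\subset K$ form a *regular sequence of meshes*, with sizes $h_n>0$, if $\sum_nh_n^\eta<\infty$ for every $\eta>0$ and there is $M$ such that, for every $n$ and every face $F$:

(M1) each point of $F$ is within distance $h_n$ of $K_n\cap F$;

(M2) each ball of radius $h_n$ contains at most $M$ points of $K_n$;

(M3) $\operatorname{dist}(y,\operatorname{aff}F)\ge h_n/M$ for all $y\in K_n\setminus F$.

Dyadic grids in a cube are regular. So are the vertex sets of quasi-uniform triangulations of $K$ with geometrically decreasing sizes. For $1<\tau<\infty$, we put
$$I_n^\tau(a)=\{x\in K_n:g_n(x)\ge-h_n^\tau\},\qquad I_n^\infty(a)=I_n(a).$$

Let $\Omega=\Delta\times\Sigma$, a polytope of dimension $p+q$. For $\omega=(\lambda,\sigma)\in\Omega$, write
$$f^a(x,\omega)=T^a(x,\sigma)^{\top}\lambda=f^0(x,\omega)+u_\omega(a),\qquad u_\omega(a)=\sum_{i,l}\lambda_i\sigma_la^l_i,$$
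and define $f_n^a$ similarly.

The following notation is used whenever a face $F$ has been fixed. Its dimension is $j$ and its direction space is $V$. The orthogonal projections onto $V$ and $V^\perp$ are $\pi$ and $\pi^\perp$. We put $\nu(y)=\pi^\perp(y-z)$, where $z\in F$ is arbitrary. The cone $\mathcal N$ generated by $\nu(K)$ is polyhedral and pointed, and it spans $V^\perp$. Its dual cone in $V^\perp$ is $\mathcal N^*$. For $x\in\operatorname{ri}F$, the separation theorem gives
$$\big(x,T^a(x,\sigma)\big)\text{ is a solution pair}\iff f^a\big(x,(\lambda,\sigma)\big)\in\mathcal N^*\text{ for some }\lambda\in\Delta.\tag{2.2}$$

We use two assumptions on the mappings.

(A1) The $S^l$ are of class $C^\infty$. The $S_n^l$ have a common Lipschitz constant and converge to $S^l$ uniformly on $K$.

(A2) For every face $F$, the function $J_F(x,\omega)=\det\big(\pi D_xf^0(x,\omega)|_V\big)$ is nonzero almost everywhere on $F\times\Omega$. For a vertex, $J_F=1$ by convention.

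*Remark 2.3.* Assumption (A2) holds if every $f^0(\cdot,\omega)$ is strongly monotone. For arbitrary smooth data, it holds after $\vartheta x$ is added to every row of every $S^l(x)$, for all but countably many $\vartheta\in\mathbb R$. Indeed, $J_F$ becomes a monic polynomial of degree $j$ in $\vartheta$. Each $(x,\omega)$ therefore lies in at most $j$ of the resulting zero sets, so only countably many of these sets have positive measure.

In our notation, hypothesis $(H_g)$ of [6] reads as follows. For every $\epsilon>0$ there is $\alpha>0$ such that, for all large $n$, we have $g_n(x)\le-\alpha$ whenever $x\in K_n$ and $\operatorname{dist}(x,I_n(a))\ge\epsilon$. The next lemma is essentially known [6–8].

**Lemma 2.4.** *Suppose that (A1) holds and $\{K_n\}$ is regular.*

(i) *If, along a subsequence, $x_n\in K_n$, $t_n\in T_n^a(x_n)$, $(x_n,t_n)\to(x,t)$, and $\psi_n(x_n,t_n)\to0$, then $(x,t)$ is a solution pair. In particular, $\limsup_nI_n^\tau(a)\subset I(a)$.*

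(ii) *Hypothesis $(H_g)$ holds if and only if $I(a)\subset\liminf_nI_n(a)$.*

*Proof.* (i) By (A1), $t\in T^a(x)$. Every $y\in K$ is a limit of points $y_n\in K_n$. Letting $n\to\infty$ in $\xi_e(t_n(y_n-x_n))\ge\psi_n(x_n,t_n)$ gives (2.1).

(ii) Hypothesis $(H_g)$ says that, along any subsequence, $g_n(x_n)\to0$ implies $\operatorname{dist}(x_n,I_n(a))\to0$. This follows from lower convergence, because all cluster points of such $x_n$ lie in $I(a)$ by (i). Conversely, if $x\in I(a)$ and $K_n\ni x_n\to x$, then $g_n(x_n)\to0$ by (A1). Thus $(H_g)$ gives $\operatorname{dist}(x,I_n(a))\to0$. □

A point $x\in\operatorname{ri}F$ is called a *regular solution* for $a$ if there is $\omega\in\operatorname{ri}\Omega$ with $f^a(x,\omega)\in\operatorname{ri}\mathcal N^*$ and $J_F(x,\omega)\ne0$. For $t\in L(X,Y)$, let $B(t)$ be the $p\times d$ matrix with rows $t_i-t_m$, $i\le p$.

**Lemma 2.5.** *Suppose that (A1) holds. Then, for almost every $a$ and every face $F$:*

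(i) *if (A2) holds, the regular solutions in $\operatorname{ri}F$ are dense in $I(a)\cap\operatorname{ri}F$;*

(ii) *if $j\ge2p+q$, then $B(t)|_V$ has rank $p$ for every solution pair $(x,t)$ with $x\in\operatorname{ri}F$.*

*Proof.* (i) Let $\Gamma$ be a face of $\Omega$ and $\Gamma'$ a face of $\mathcal N^*$. Consider $f^a(x,\omega)-\mu$ on $\operatorname{ri}F\times\operatorname{ri}\Gamma\times\operatorname{ri}\Gamma'$. Its derivative in $a$ is surjective. By the parametric transversality theorem [14], for almost every $a$, zero is a regular value of all these finitely many maps.

Fix such an $a$ and let $x\in I(a)\cap\operatorname{ri}F$. By (2.2), some triple $(x,\omega,\mu)$ is a zero of one of the maps. Choose $\bar\omega\in\operatorname{ri}\Omega$ and $\bar\mu\in\operatorname{ri}\mathcal N^*$. By the implicit function theorem, the equation
$$f^a\big(x',(1-\delta)\omega'+\delta\bar\omega\big)=\mu'+\delta\bar\mu$$
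has solutions in $\operatorname{ri}F\times\operatorname{ri}\Gamma\times\operatorname{ri}\Gamma'$ that tend to $(x,\omega,\mu)$ as $\delta\downarrow0$. Hence $x$ lies in the closure of the projection to $F$ of the $(p+q)$-dimensional manifold
$$Z_a=\{(x,\omega)\in\operatorname{ri}F\times\operatorname{ri}\Omega:f^a(x,\omega)\in\operatorname{ri}\mathcal N^*\}.$$

The set $\{(x,\omega,a):(x,\omega)\in Z_a\}$ is open in the affine bundle $\{\pi f^a(x,\omega)=0\}$ over $\operatorname{ri}F\times\operatorname{ri}\Omega$. By (A2), its subset $\{J_F=0\}$ is null. The coarea formula for the projection to $\mathcal A$ shows that $\{J_F=0\}$ is null in $Z_a$ for almost every $a$. Its complement is then dense in $Z_a$.

(ii) The linear maps $V\to Y$ of rank less than $p$ form a finite union of manifolds of codimension at least $2(j-p+1)>j+q$. Since $a\mapsto T^a(x,\sigma)|_V$ is a submersion, the triples $(x,\sigma,a)$ with $x\in F$ that give such a map lie in finitely many manifolds of dimension less than $\dim\mathcal A$. So, for almost every $a$, the rank of $T^a(x,\sigma)|_V$ is at least $p$ on all of $F\times\Sigma$.

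For a solution pair with $x\in\operatorname{ri}F$, (2.2) gives $\pi t_m=-\sum_{i\le p}\lambda_i\pi(t_i-t_m)$. Hence $t|_V$ and $B(t)|_V$ have the same rank. □

## 3. Painlevé-Kuratowski upper convergence of the discrete solution sets

In this section, (A1) holds and $\{K_n\}$ is regular. We fix an integer $R\ge1$ and a face $F$ with $j\ge2p+q$. We write $h=h_n$, $k=j-p$, and $\ell=\log^d(1/h)$, and we take $n$ large. The constants in $\lesssim$ and $O(\cdot)$ may depend on $R$, $M$, and the data, but not otherwise on the meshes. Lebesgue measure is denoted by $|\cdot|$.

Let $F_R$ be the set of points of $F$ at distance at least $1/R$ from its relative boundary. Let $\mathcal B_R$ be the set of $p\times d$ matrices $B$ such that $\|B\|\le R$ and all $p$ singular values of $B|_V$ are at least $1/R$. Put
$$\mathcal L_R=\{t:B(t)\in\mathcal B_R,\ |t_m|\le R\}.$$

Let $t\in\mathcal L_{2R}$ and $B=B(t)$. Denote by $B^+:\mathbb R^p\to V$ the pseudoinverse of $B|_V$. Then $P=\mathrm{Id}-B^+B$ is a projection onto $\ker B$. Put
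$$\bar t=P^\top t_m,\qquad w=\pi\bar t,\qquad\mu=\pi^\perp\bar t.$$
The vector $w$ is the orthogonal projection of $t_m$ onto the $k$-dimensional space $V\cap\ker B$. For fixed $B$, the difference $\mu-\pi^\perp t_m$ depends only on $\pi t_m$. Since $tv=\langle\bar t,v\rangle e+tB^+Bv$, we have
$$\xi_e(tv)\le\langle\bar t,v\rangle+O(|Bv|)\qquad\forall v\in X.\tag{3.1}$$

Let $\nu_1,\nu_2,\dots$ be the finitely many unit generators of the extreme rays of $\mathcal N$. There are none if $F=K$. By Carathéodory's theorem, for each $x\in K$ we can fix a representation
$$\nu(x)=\sum_{l\in J}\alpha_l\nu_l,\qquad\alpha_l>0,\tag{3.2}$$
with linearly independent $\nu_l$, $l\in J$. Pointedness gives $\sum\alpha_l\lesssim|\nu(x)|$. The improvement available from $x$ is measured by
$$\gamma(x,t)=\max\big\{|w|,\ \langle\mu,\nu(x)\rangle,\ -\langle\mu,\nu_1\rangle,\ -\langle\mu,\nu_2\rangle,\dots\big\}.$$

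A *window* is a closed cube $W$ contained in a face $F'\supset F$ and having the dimension of $F'$. We write $\frac12W$ for the concentric cube of half the size. The positions of empty slabs in $W$ form the set
$$H(B,W,s)=\big\{\zeta\in B(\tfrac12W):|By-\zeta|>s\ \ \forall y\in K_n\cap W\big\}.$$

**Lemma 3.1.** *There are $r,\rho,c_0,c_1>0$ and a finite family $\mathcal W$ of windows, all independent of the meshes, with the following property. Suppose that*

(i) *$x\in K$, $\operatorname{dist}(x,F_R)\le\rho$, and $t\in\mathcal L_{2R}$;*

(ii) *$\gamma=\gamma(x,t)>0$ and $\psi_n(x,t)>-r\gamma/4$.*

*Then $\gamma\le c_1h$, and $B(t)x\in H(B(t),W,c_0\gamma)$ for some $W\in\mathcal W$.*

*Proof.* Within a fixed distance of each $z\in F_R$, the polytope $K$ coincides with $z+V+\mathcal N$. Let $F_l\supset F$ be the face with direction space $V+\mathbb R\nu_l$. Take $r\le1$ small, and take $\rho\le r$ so small that $\sum\alpha_l\le r/2$. Then
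$$-\langle\mu,\nu(x)\rangle\le\gamma\sum\alpha_l\le r\gamma/2.$$
According to which term attains the maximum in $\gamma$, define
$$(v,F')=\begin{cases}\big(-rw/|w|-\nu(x),\ F\big)&\text{if }\gamma=|w|,\\ \big(-\nu(x),\ F\big)&\text{if }\gamma=\langle\mu,\nu(x)\rangle,\\ \big(r\nu_l-\nu(x),\ F_l\big)&\text{if }\gamma=-\langle\mu,\nu_l\rangle.\end{cases}$$
Put $y^*=x+Pv$. In every case,
$$By^*=Bx,\qquad\langle\bar t,y^*-x\rangle=\langle\bar t,v\rangle\le-r\gamma/2.$$

Since $Pv-v\in V$, we have $\nu(y^*)=0$ in the first two cases and $\nu(y^*)=r\nu_l$ in the third. Also $|y^*-x|=O(r)$. Hence, for small $r$, the closed ball $U^*$ of radius $r/16$ about $y^*$ in $\operatorname{aff}F'$ lies in $F'$.

The component of $\bar t$ parallel to $F'$ has norm at most $2\gamma$. By (3.1), for a small $c_0>0$, every $y\in U^*$ with $|B(y-x)|\le c_0\gamma$ satisfies
$$\xi_e\big(t(y-x)\big)\le-\frac{r\gamma}2+\frac{r\gamma}8+\frac{r\gamma}8=-\frac{r\gamma}4.$$
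By (ii), no such $y$ belongs to $K_n$. On the other hand, (M1) provides $y\in K_n\cap F'$ with $|y-y^*|\le h$. Thus $c_0\gamma<2Rh$.

Finally, cover each of the faces $F,F_1,F_2,\dots$ by finitely many sets $\frac12W$, where $W$ is a cube of diameter $r/16$ in the affine hull of the face. Let $\mathcal W$ consist of those cubes that lie in their face. A cube for $F'$ with $y^*\in\frac12W$ is contained in $U^*$. It therefore belongs to $\mathcal W$ and has the required property. □

Let $\mathcal X_n=\{x\in K_n:\operatorname{dist}(x,F_R)\le\rho\}$. We partition $\mathcal X_n$ into *layers* according to the set $J$ and the integers $i_l=\lfloor\alpha_l/h\rfloor$ in (3.2). A layer lies within $O(h)$ of a translate of $V$, so it has $O(h^{-j})$ points by (M2). We give it the weight $\prod_{l\in J}(1+i_l)^{-1}$. The weights of all layers add up to $O(\ell)$.

**Lemma 3.2.** *For $x\in\mathcal X_n$, $s>0$, and fixed $B(t)\in\mathcal B_{2R}$,*
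$$\big|\{t_m:|t_m|\le2R,\ \gamma(x,t)\le s\}\big|\lesssim s^k\prod_{l\in J}\min\{1,s/\alpha_l\}.\tag{3.3}$$
*If $s\lesssim h$, the product is at most a constant times the weight of the layer of $x$.*

*Proof.* The condition $|w|\le s$ confines $\pi t_m$ to a set of measure $O(s^k)$. Once $\pi t_m$ is fixed, $\mu$ is a translate of $\pi^\perp t_m$ and is bounded. For $l\in J$, we have $\langle\mu,\nu_l\rangle\ge-s$ and
$$\alpha_l\langle\mu,\nu_l\rangle=\langle\mu,\nu(x)\rangle-\sum_{l'\ne l}\alpha_{l'}\langle\mu,\nu_{l'}\rangle\le2s.$$
Thus $|\langle\mu,\nu_l\rangle|\le2s/\alpha_l$. Linear independence of these $\nu_l$ gives (3.3). The last assertion follows from $\alpha_l\ge i_lh$. □

The next lemma is the central estimate. Its bound does not grow with the number of points in the layer.

**Lemma 3.3.** *For every layer $\mathcal X$, every $W\in\mathcal W$, and $0<s\lesssim h$,*
$$\int_{\mathcal B_{2R}}\#\{x\in\mathcal X:Bx\in H(B,W,s)\}\,dB\lesssim s^{-p}.\tag{3.4}$$

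*Proof.* Let $\chi$ be the uniform probability density on the open ball of radius $s/2$ about the origin of $\mathbb R^p$. For a finite signed measure $\mathfrak m$ on $X$, put
$$\mathfrak m_B(\zeta)=\int\chi(\zeta-By)\,d\mathfrak m(y).$$
Let $\mathcal P$ be the space of polynomials of degree less than $d$.

*Step 1: an energy estimate.* Let $\mathfrak m=\sum_{i=1}^N\mathfrak m_i$, where each $\mathfrak m_i$ annihilates $\mathcal P$, has total variation at most $A$, and is supported within $O(h)$ of a point $y_i$. Suppose that each ball of radius $h$ contains $O(1)$ of the $y_i$. We claim that
$$\int_{\mathcal B_{2R}}\|\mathfrak m_B\|_2^2\,dB\lesssim NA^2s^{-p}.\tag{3.5}$$

The standard Gaussian density is bounded below on $\mathcal B_{2R}$, so it suffices to estimate the expectation for a Gaussian matrix $B$. This expectation equals $\iint\Phi(y-y')\,d\mathfrak m(y)\,d\mathfrak m(y')$, where $\Phi(z)=\mathbb E(\chi*\chi)(Bz)$. Clearly $0\le\Phi\lesssim s^{-p}$. For $z\ne0$,
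$$\Phi(z)=\int(\chi*\chi)(\zeta)\,(2\pi|z|^2)^{-p/2}\exp\Big(-\frac{|\zeta|^2}{2|z|^2}\Big)\,d\zeta.$$
Differentiation under the integral shows that the derivatives of $\Phi$ of order $d$ are $O(|z|^{-p-d})$, uniformly in $s$.

Fix $y'$. The indices with $|y_i-y'|$ at most a large constant times $h$ contribute $O(As^{-p})$ to $\int\Phi(y-y')\,d\mathfrak m(y)$. For each larger dyadic distance $D$, there are $O((D/h)^d)$ indices with $D\le|y_i-y'|<2D$. By Taylor's formula, each contributes $O(Ah^dD^{-p-d})$. Summing over $D$ gives $O(Ah^{-p})$, which is $O(As^{-p})$. Integration in $y'$ proves (3.5).

*Step 2: the measure of the empty slabs.* Let $j'=\dim W\ge j$. Divide $W$ into congruent cubes $Q$ with sides between $N_0h$ and $2N_0h$, where $N_0$ is a large constant. By (M1), every point of $Q$ is within $(1+\sqrt d)h$ of $K_n\cap Q$.

By equivalence of norms and scaling, each $\phi\in\mathcal P$ has Lipschitz constant on $Q$ at most $c(d)\max_Q|\phi|/(N_0h)$. For large $N_0$, it follows that
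$$\max_Q|\phi|\le2\max_{K_n\cap Q}|\phi|\qquad\forall\phi\in\mathcal P.$$
The Hahn-Banach theorem now gives a signed measure on $K_n\cap Q$, of total variation at most $2|Q|$, that agrees on $\mathcal P$ with $j'$-dimensional Lebesgue measure on $Q$. Let $\mathfrak m$ be the sum of these discrete measures minus Lebesgue measure on $W$. By (3.5),
$$\int_{\mathcal B_{2R}}\|\mathfrak m_B\|_2^2\,dB\lesssim h^{j'}s^{-p}\le h^js^{-p}.\tag{3.6}$$

Let $H_B$ be the open $s/2$-neighborhood of $H(B,W,s)$. The discrete part of $\mathfrak m$ contributes nothing to $\mathfrak m_B$ on $H_B$. Moreover, since $B\in\mathcal B_{2R}$, the image under $B$ of Lebesgue measure on $W$ has density bounded below within a fixed distance of $B(\frac12W)$. Hence $|\mathfrak m_B|\gtrsim1$ on $H_B$, and
$$|H_B|\lesssim\|\mathfrak m_B\|_2^2.\tag{3.7}$$

*Step 3: counting the points of the layer.* Choose a bounded signed function $\varrho$ on the unit ball of $V$ with $\int\varrho\phi=\phi(0)$ for all $\phi\in\mathcal P$. Let $\mathfrak s_x$ be the image of $\varrho(z)\,dz$ under $z\mapsto x+hz$. Put
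$$\mathfrak s=\sum_{x\in\mathcal X}\mathfrak s_x,\qquad\mathfrak n=\sum_{x\in\mathcal X}(\delta_x-\mathfrak s_x).$$
By (3.5),
$$\int_{\mathcal B_{2R}}\|\mathfrak n_B\|_2^2\,dB\lesssim h^{-j}s^{-p}.\tag{3.8}$$

The image of $\mathfrak s_x$ under $B$ has density $O(h^{-p})$ and is supported within $2Rh$ of $Bx$. For given $\zeta$, the points $x\in\mathcal X$ with $|Bx-\zeta|\le2Rh$ lie within $O(h)$ of a $k$-dimensional plane. By (M2), there are $O(h^{-k})$ of them. Thus $\|\mathfrak s_B\|_\infty\lesssim h^{-j}$. Using (3.7), we obtain
$$\#\{x\in\mathcal X:Bx\in H(B,W,s)\}\le\int_{H_B}(\mathfrak s_B+\mathfrak n_B)\lesssim h^{-j}\|\mathfrak m_B\|_2^2+\|\mathfrak n_B\|_2\|\mathfrak m_B\|_2.$$
Now (3.4) follows from (3.6), (3.8), and the Cauchy-Schwarz inequality. □

For $x\in\mathcal X_n$, define
$$D_0(x,s)=\{t\in\mathcal L_{2R}:\gamma(x,t)\le3s\},$$
$$D(x,s)=\{t\in D_0(x,s):B(t)x\in H(B(t),W,c_0s/2)\text{ for some }W\in\mathcal W\}.$$
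Integrate first in $t_m$ and then in $B(t)$, and sum over the layers. For $s\lesssim h$, Lemmas 3.2 and 3.3 give
$$\sum_{x\in\mathcal X_n}|D_0(x,s)|\lesssim\ell\,s^kh^{-j},\qquad\sum_{x\in\mathcal X_n}|D(x,s)|\lesssim\ell\,s^{k-p}.\tag{3.9}$$

**Lemma 3.4.** *Let $x\in\mathcal X_n$ and $s>0$, and consider shifts with $|a|\le R$.*

(i) *If $s\le1$, the shifts for which some $t\in T_n^a(x)\cap\mathcal L_R$ satisfies $\gamma(x,t)\le2s$ have measure $O(s^{-q}|D_0(x,s)|)$.*

(ii) *The shifts for which some $t\in T_n^a(x)\cap\mathcal L_R$ satisfies $s<\gamma(x,t)\le2s$ and $\psi_n(x,t)\ge-rs/32$ have measure $O(s^{-q}|D(x,s)|)$. There are no such shifts unless $s\le c_1h$.*

*Proof.* The last assertion follows from Lemma 3.1, so let $s\le1$. The vector $\bar t$ depends smoothly on $t$. Hence there is $\delta>0$ such that $t\in\mathcal L_R$ and $\|t'-t\|\le\delta s$ imply
$$t'\in\mathcal L_{2R},\qquad|\gamma(x,t')-\gamma(x,t)|\le s/2,\qquad|\psi_n(x,t')-\psi_n(x,t)|\le rs/32.$$

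Choose a net of $O(s^{-q})$ points $\sigma'\in\Sigma$, independent of $a$, such that each $t\in T_n^a(x)$ is within $\delta s$ of some $t'=T_n^a(x,\sigma')$. In case (i), $t'\in D_0(x,s)$. In case (ii), we also have $\gamma(x,t')>s/2$ and $\psi_n(x,t')\ge-rs/16$, so $t'\in D(x,s)$ by Lemma 3.1.

Some coordinate of $\sigma'$ is at least $1/(q+1)$. Therefore, for any Borel set $D$, the shifts with $|a|\le R$ and $T_n^a(x,\sigma')\in D$ have measure $O(|D|)$. Summing over the net completes the proof. □

**Theorem 3.5.** *Suppose that*

(i) *assumption (A1) holds and $\{K_n\}$ is regular;*

(ii) *$1<\tau\le\infty$, and $\kappa$ is given by (1.1).*

*Then $\limsup_nI_n^\tau(a)\subset I(a)\cap K^{\le\kappa}$ for almost every $a$.*

*Proof.* Replacing $\tau=\infty$ by $\tau=(2p+q)/p$ enlarges the discrete solution sets and leaves $\kappa$ unchanged. We may thus assume that $\tau<\infty$. Let $F$ be a face with $j>\kappa$. This inequality means that
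$$k-p-q>0,\qquad\tau(k-q)-j>0.\tag{3.10}$$

Let $E_{n,R}$ be the set of shifts with $|a|\le R$ for which there are $x\in\mathcal X_n$ and $t\in T_n^a(x)\cap\mathcal L_R$ with $\psi_n(x,t)\ge-h^\tau$. Put $s_0=32h^\tau/r$. Either $\gamma(x,t)\le s_0$, or $s<\gamma(x,t)\le2s$ for some $s\in\{s_0,2s_0,4s_0,\dots\}$. Lemma 3.4 and (3.9) yield
$$|E_{n,R}|\lesssim\ell\,s_0^{k-q}h^{-j}+\ell\sum_{s\le c_1h}s^{k-p-q}\lesssim\ell\,\big(h^{\tau(k-q)-j}+h^{k-p-q}\big).$$
By (3.10), this is summable in $n$. By the Borel-Cantelli lemma, almost every $a$ belongs to only finitely many $E_{n,R}$, for each $R$.

Take such an $a$ that also satisfies Lemma 2.5, and suppose that $x\in\operatorname{ri}F\cap\limsup_nI_n^\tau(a)$. Along a subsequence, there are $x_n\in K_n$ and $t_n\in T_n^a(x_n)$ with $\psi_n(x_n,t_n)\ge-h_n^\tau$ and $(x_n,t_n)\to(x,t)$. By Lemmas 2.4 and 2.5, $B(t)|_V$ has rank $p$.

For large $R$, we therefore have $|a|\le R$, $x\in F_R$, and $t\in\operatorname{int}\mathcal L_R$. Then $a\in E_{n,R}$ infinitely often, a contradiction. Together with Lemma 2.4(i), this proves the theorem. □

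## 4. Painlevé-Kuratowski lower convergence of the discrete solution sets

In the next two lemmas, $\mathcal A$ carries the standard Gaussian measure, which has the same null sets as Lebesgue measure. The first lemma shows that different weights $\omega$ give nearly uncorrelated chances of finding a mesh point close to a solution.

**Lemma 4.1.** *Let $F$ be a face with $j\ge1$, let $\Omega_0\subset\Omega$ be a cube of dimension $p+q$, and let $\Lambda\ge1$. Suppose that*

(i) *$\theta=h^b$, where $b>1$ and $b(j-p-q)<j$;*

(ii) *$\Omega_\theta$ is a maximal $\theta$-separated subset of $\Omega_0$;*

(iii) *$V$ is divided into a grid of cubes of side $4\Lambda h$, and for each $\omega\in\Omega_\theta$, the set $G_\omega$ is a union of balls of radius $\theta$, one inside each cube.*

*Let $N=\#\{\omega\in\Omega_\theta:\pi u_\omega(a)\in G_\omega\}$. Then there is $\eta>0$ such that $\mathbb P(N\le\frac12\mathbb EN)\lesssim h^\eta$ for small $h$, uniformly in the choice of the balls.*

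*Proof.* Let $\beta\asymp(\theta/h)^j$ be the ratio of the volume of a ball to that of a cube. If $Z$ is Gaussian in $V$ with any mean and covariance $\varsigma^2\mathrm{Id}$, then
$$\beta(1-4\Lambda h/\varsigma)_+^j\le\mathbb P(Z\in G_\omega)\le\beta(1+4\Lambda h/\varsigma)^j.\tag{4.1}$$
To see this, bound the density on each cube by its infimum and supremum. The resulting Riemann sums are products of one-dimensional sums, and the one-dimensional density has total variation at most $1/\varsigma$.

The vectors $\lambda\otimes\sigma$ are bounded and have coordinate sum one, and their marginals recover $\omega$. So $\pi u_\omega(a)$ has $\varsigma=|\lambda\otimes\sigma|\asymp1$. Conditionally on $\pi u_\omega(a)$, the vector $\pi u_{\omega'}(a)$ is Gaussian with
$$\varsigma=\operatorname{dist}\big(\lambda'\otimes\sigma',\ \mathbb R(\lambda\otimes\sigma)\big)\gtrsim|\omega-\omega'|.$$

Put $\bar N=\beta\,\#\Omega_\theta\asymp h^{b(j-p-q)-j}$. By (4.1), $\mathbb EN=\bar N(1+O(h))$ and
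$$\mathbb EN^2\le\mathbb EN\,\Big(1+\bar N+O(\beta)\max_\omega\sum_{\omega'\ne\omega}\Big[\frac h{|\omega-\omega'|}+\frac{h^j}{|\omega-\omega'|^j}\Big]\Big).$$
For $i=1$ and $i=j$, summation over dyadic shells gives
$$\sum_{\omega'\ne\omega}|\omega-\omega'|^{-i}\lesssim\big(\theta^{-i}+\#\Omega_\theta\big)\log(1/\theta).$$
Since $\beta(h/\theta)^i\lesssim1$, it follows that
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\lesssim\big(h+\bar N^{-1}\big)\log(1/h).$$
The result follows from (i) and Chebyshev's inequality. □

**Lemma 4.2.** *Suppose that*

(i) *assumption (A1) holds and $\{K_n\}$ is regular;*

(ii) *$x_0\in\operatorname{ri}F$ is a regular solution for $a_0$, and $j<\kappa$.*

*Then, for each neighborhood $U$ of $x_0$, there is a neighborhood $\mathcal O$ of $a_0$ such that almost every $a\in\mathcal O$ satisfies $I_n^\tau(a)\cap U\ne\emptyset$ for all large $n$.*

*Proof.* Let $\omega_0$ be as in the definition of a regular solution. Choose a small closed ball $U_0\subset U\cap\operatorname{ri}F$ about $x_0$ in $\operatorname{aff}F$, a small closed cube $\Omega_0\subset\operatorname{ri}\Omega$ about $\omega_0$, and a small neighborhood $\mathcal O$ of $a_0$. For large $n$, the vectors $\pi^\perp f_n^a(x,\omega)$ with $(x,\omega,a)\in U_0\times\Omega_0\times\mathcal O$ stay in a compact subset of $\operatorname{ri}\mathcal N^*$. Hence there is $c>0$ such that $t=T_n^a(x,\sigma)$ satisfies
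$$\xi_e\big(t(y-x)\big)\ge\langle f_n^a(x,\omega),y-x\rangle\ge c|\nu(y)|-|\pi f_n^a(x,\omega)|\operatorname{diam}K\qquad\forall y\in K.\tag{4.2}$$
If $j=0$, then $x_0\in K_n$ by (M1), and (4.2) shows that $x_0\in I_n(a)$. So let $j\ge1$.

Put $\varphi_{n,\omega}=-\pi f_n^0(\cdot,\omega)$ on $F$, and let $\Lambda\ge1$ be a common Lipschitz constant. Apply the inverse function theorem and shrink $\Omega_0$. We obtain a closed ball $D\subset V$ about $\pi u_{\omega_0}(a_0)$ such that each $-\pi f^0(\cdot,\omega)$, $\omega\in\Omega_0$, has a continuous right inverse from $2D$ into $\frac12U_0$.

The composition of this inverse with $\varphi_{n,\omega}$ tends to the identity, uniformly on $2D$ and in $\omega$. By Brouwer's theorem, $\varphi_{n,\omega}(\frac12U_0)\supset D$ for large $n$. Shrinking $\Omega_0$ and $\mathcal O$ again, we may assume that $\pi u_\omega(a)\in\frac12D$ on $\Omega_0\times\mathcal O$.

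Write $h=h_n$ and $\theta=h^b$, with $b$ to be chosen as in Lemma 4.1. Let $\omega\in\Omega_\theta$, and let $Q$ be a grid cube with center in $D$. By (M1), there is $x(\omega,Q)\in K_n\cap U_0$ whose image under $\varphi_{n,\omega}$ is within $\Lambda h$ of that center. Take this image as the center of the ball of $G_\omega$ in $Q$. In the remaining cubes, take concentric balls.

These choices do not depend on $a$. If $\pi u_\omega(a)\in G_\omega\cap Q$ and the center of $Q$ is in $D$, then
$$|\pi f_n^a(x,\omega)|\le\theta\qquad\text{for }x=x(\omega,Q).\tag{4.3}$$
For $a\in\mathcal O$ and large $n$, the condition on the center holds automatically. Since $j<\kappa$, one of the following cases occurs.

*Case 1: $\tau<\infty$ and $\tau(j-p-q)<j$.* Choose $b>\tau$ with $b(j-p-q)<j$. If $a\in\mathcal O$ and $N>0$, then (4.2) and (4.3) give $x\in K_n\cap U$ with
$$g_n(x)\ge-\theta\operatorname{diam}K\ge-h^\tau.$$
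By Lemma 4.1, $\mathbb P(N=0)\lesssim h^\eta$.

*Case 2: $j<2p+q$.* Since $j-p-q<\min\{p,j\}$, we can choose $b>1$ with
$$b(j-p-q)<j<bp.$$
Call $\omega$ *blocked* if $\pi u_\omega(a)\in G_\omega\cap Q$ for a cube with center in $D$, and some $y\in K_n\cap F$ satisfies $t(y-x)\in-\operatorname{int}C$, where $x=x(\omega,Q)$ and $t=T_n^a(x,\sigma)$. Let $N'$ be the number of blocked $\omega$.

For such a $y$, the unit vector $v=(y-x)/|y-x|\in V$ satisfies $tv\in-C$. By (4.3), it also satisfies $\langle\lambda,tv\rangle\ge-\theta$. As $\lambda$ stays in a compact subset of $\operatorname{int}C^*$, we get $|tv|\lesssim\theta$.

Now condition on $\pi u_\omega(a)$, which determines $x$, and fix $y$. The projection of $tv$ onto $\lambda^\perp$ is a $p$-dimensional Gaussian vector with covariance $|\sigma|^2\mathrm{Id}$, because its random part is independent of $u_\omega(a)$. So the conditional probability that $y$ blocks $\omega$ is $O(\theta^p)$. There are $O(h^{-j})$ choices of $y$, whence $\mathbb EN'\lesssim h^{bp-j}\,\mathbb EN$. By Lemma 4.1 and Markov's inequality,
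$$\mathbb P(N\le N')\lesssim h^\eta+h^{bp-j}.$$

If $a\in\mathcal O$ and $N>N'$, there is $x\in K_n\cap U_0$ satisfying (4.3), with $\xi_e(t(y-x))\ge0$ for all $y\in K_n\cap F$. For $y\in K_n\setminus F$, (4.2) and (M3) give
$$\xi_e\big(t(y-x)\big)\ge ch/M-h^b\operatorname{diam}K>0.$$
Thus $x\in I_n(a)\subset I_n^\tau(a)$.

In both cases, the probabilities of failure are summable in $n$, and the Borel-Cantelli lemma applies. □

We can now prove the main result.

**Theorem 4.3.** *Suppose that*

(i) *assumptions (A1) and (A2) hold;*

(ii) *$\{K_n\}$ is a regular sequence of meshes of the polytope $K$;*

(iii) *$1<\tau\le\infty$, and $\kappa$ is given by (1.1).*

*Then, for almost every shift $a$,*
$$I(a)\cap K^{<\kappa}\subset\liminf_{n\to\infty}I_n^\tau(a)\subset\limsup_{n\to\infty}I_n^\tau(a)\subset I(a)\cap K^{\le\kappa}.\tag{4.4}$$
*In particular, if $\kappa$ is not an integer or $\kappa>d$, then $I_n^\tau(a)\xrightarrow{\rm P.K.}I(a)\cap K^{<\kappa}$ for almost every $a$.*

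*Proof.* The last inclusion is Theorem 3.5. For the first, let $U$ belong to a countable base of $X$. Consider the shifts that have a regular solution in $U\cap K^{<\kappa}$. By Lindelöf's theorem, countably many of the neighborhoods from Lemma 4.2 cover this set. So almost every shift in it satisfies $I_n^\tau(a)\cap U\ne\emptyset$ for all large $n$.

Discard the exceptional shifts for all $U$, together with those of Lemma 2.5. If $x\in I(a)\cap K^{<\kappa}$, then every basic neighborhood of $x$ contains a regular solution in $K^{<\kappa}$. Hence $\operatorname{dist}(x,I_n^\tau(a))\to0$. □

For exact solutions, the strict inequality on the left of (4.4) cannot be relaxed.

**Theorem 4.4.** *Suppose that (A1) and (A2) hold. Every regular sequence of meshes can be enlarged to a regular sequence with the following property. For almost every $a$, if $I(a)$ meets the relative interior of a face of dimension $2m-2+q$, then $I(a)\not\subset\liminf_nI_n(a)$.*

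*Proof.* For each face $G$ of positive dimension, divide $\operatorname{aff}G$ into cubes of side $h=h_n$. In each cube that lies in $G$ at distance at least $h$ from its relative boundary, add a uniformly distributed point. All points are chosen independently.

Conditions (M1) and (M2) persist. To check (M3), let $y\in\operatorname{ri}G$ be an added point outside a face $F$. Take an affine function that is nonnegative on $K$ and vanishes in $K$ exactly on $F$. It is not identically zero on $G$, so its value at $y$ is at least a constant times $h$. Thus the enlarged meshes are regular, with a nonrandom $M$.

Fix $R$ and a face $F$ with $j=2p+q$, and use the notation of Section 3. Then $k-q=p$. Let $N_{n,R}(a)$ be the number of $x\in\mathcal X_n$ with $\psi_n(x,t)=0$ for some $t\in T_n^a(x)\cap\mathcal L_R$. Letting $s\to0$ in Lemma 3.4(i) and using (3.3), we see that $\gamma(x,t)=0$ occurs only for a null set of shifts. Lemma 3.4(ii) therefore gives
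$$\int_{|a|\le R}N_{n,R}(a)\,da\lesssim\sum_{s\le c_1h}s^{-q}\sum_{x\in\mathcal X_n}|D(x,s)|,\tag{4.5}$$
where $s$ runs through the powers of $2$.

Let $W\in\mathcal W$, $B\in\mathcal B_{2R}$, and $\zeta\in B(\frac12W)$. The slab $\{y\in\frac34W:|By-\zeta|\le c_0s/2\}$ has volume at least $cs^p$. For large $n$, it is covered by cubes that received a random point. Conditionally on any one mesh point, the probability that the slab is empty is thus at most $\exp(1-cs^ph^{-j})$.

By (M3), each $x\in\mathcal X_n\setminus F$ has some $\alpha_l\gtrsim h$. Summing over the layers, we get
$$\sum_{x\in\mathcal X_n}\prod_{l\in J}\min\{1,s/\alpha_l\}\lesssim h^{-j}(1+\ell s/h).$$
Put $z=s^ph^{-j}$. By (3.3), the expectation of (4.5) over the added points is at most a constant times
$$\sum_z z\exp(-cz)\big(1+\ell\,h^{j/p-1}z^{1/p}\big).$$
Here $z$ runs through a geometric progression and $j/p\ge2$, so the sum is bounded independently of $n$. By Fatou's lemma and Fubini's theorem, we can fix a realization of the meshes such that, for almost every $a$,
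$$\liminf_nN_{n,R}(a)<\infty\tag{4.6}$$
for all integers $R\ge|a|$ and all faces of dimension $2p+q$.

Let $a$ satisfy (4.6) and Lemma 2.5, and suppose that $I(a)$ meets $\operatorname{ri}F$. There is a regular solution $x_0\in\operatorname{ri}F$, with weight $\omega_0=(\lambda_0,\sigma_0)$. The implicit function theorem gives a continuous branch $x(\omega)\in I(a)\cap\operatorname{ri}F$ through $x_0$ with $\pi f^a(x(\omega),\omega)=0$.

If this branch were constant near $\omega_0$, varying $\lambda$ would give $T^a(x_0,\sigma_0)|_V=0$, contrary to Lemma 2.5(ii). So $I(a)\cap\operatorname{ri}F$ contains an infinite compact set $Z$. By compactness and Lemma 2.5(ii), there is an integer $R\ge|a|$ such that $Z\subset F_R$ and $t\in\operatorname{int}\mathcal L_R$ for all solution pairs $(x,t)$ with $x\in Z$.

Suppose that $Z\subset\liminf_nI_n(a)$. By Lemma 2.4(i), discrete solutions converging to a point of $Z$ are counted by $N_{n,R}(a)$ for all large $n$. Since $Z$ is infinite, $N_{n,R}(a)\to\infty$. This contradicts (4.6). □

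Combining Theorems 4.3 and 4.4 with Lemma 2.4, we obtain a criterion for $(H_g)$ that makes no reference to the discrete solution sets.

**Corollary 4.5.** *Suppose that (A1) and (A2) hold and that $\{K_n\}$ is regular. Let $\kappa=2m-2+q$. Then, for almost every $a$:*

(i) *if $I(a)\subset K^{<\kappa}$, in particular if $d<2m-2+q$, then $(H_g)$ holds and $I_n(a)\xrightarrow{\rm P.K.}I(a)$;*

(ii) *if $I(a)\not\subset K^{\le\kappa}$, then both conclusions fail.*

*For the meshes of Theorem 4.4 and almost every $a$, each conclusion is equivalent to $I(a)\subset K^{<\kappa}$.*

The threshold is already visible for strongly monotone affine problems.

*Example 4.6.* Let $C=\mathbb R^m_+$, $q=0$, $K=[0,1]^d$, and $K_n=K\cap2^{-n}\mathbb Z^d$. Let $T(x)=T_n(x)$ have the rows $x-z_1,\dots,x-z_m$, where $z_i\in\operatorname{int}K$. This is the optimality condition for minimizing the squared distances to $m$ sites. The solution set is $\operatorname{conv}\{z_1,\dots,z_m\}\subset\operatorname{int}K$. For almost every choice of the sites, Theorem 4.3 gives the following conclusions.

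(i) If $d<2m-2$, the exact discrete solution sets converge to $\operatorname{conv}\{z_1,\dots,z_m\}$.

(ii) If $d>2m-2$, their upper limit is empty. By compactness, the discrete problems have no solution for all large $n$.

(iii) If $d>2m-2$, the tolerance $h_n^\tau$ restores convergence when $1<\tau<d/(d-m+1)$. When $\tau>d/(d-m+1)$, even the approximate solution sets are eventually empty.

*Remark 4.7.* The exceptional null set cannot be omitted. If the sites in Example 4.6 are dyadic, the dyadic points of their convex hull are dense in it and solve the discrete problems for large $n$. Convergence then holds in every dimension. We have not determined the limit on faces of dimension exactly $\kappa$ for a prescribed sequence of meshes, and our results do not cover strongly graded meshes, which violate (M2).
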